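# Sharp Error Rates for Transport Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport quasi-Monte Carlo estimates an expectation on $\mathbb R^d$ by pushing a scrambled net through a trained map. Liu proved a root mean square error of $O(n^{-1+\varepsilon})$ when the map and the integrand have $d$ derivatives of moderate growth. We determine what can be achieved with any smoothness $r>0$. The unchanged estimator has error $O(n^{-1+\varepsilon})$ as soon as $r\ge d/2$, and this threshold is sharp. For Liu's parametrization we find the exact order of its worst-case error, logarithms included. With the Gaussian base, means are estimated with error $o(1/n)$ in every dimension. Adding $M\le n$ weighted tail points lowers the error to $n^{-1}M^{1/2-r/d}$, up to a factor $(n/M)^\varepsilon$, and no other use of $M$ extra points improves these exponents. Under Liu's own hypotheses, $M=n$ gives $O(n^{-3/2})$. With importance weights, the optimal rate $n^{-1/2-r/d}$ holds for the true target even when the map has the wrong tails.

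## 1 Introduction

Many computations in Bayesian statistics and uncertainty quantification come down to an expectation $\mu=\mathbb E_{x\sim p}[f(x)]$ over $\mathbb R^d$. An average of $n$ independent draws has root mean square error (RMSE) of order $n^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) does better on regular integrands, but its points lie in the unit cube and must first be carried to the target.

Transport QMC, introduced by Liu (2024), does this with a trained map $\tau=\tau^K\circ\cdots\circ\tau^1\circ G$, where $G$ is a componentwise quantile function. The main theorem of that paper assumes that $f$ and the layers have $d$ derivatives of moderate growth. It concludes that a scrambled net integrates $f\circ\tau$ with RMSE $O(n^{-1+\varepsilon})$. The proof verifies the boundary growth condition of Owen (2006) and applies a bound of He et al. (2023).

Later work has enlarged the class of maps and estimators while keeping the $d$ derivatives and the exponent $1$. Zeng and Chen (2026) and Chen and Yu (2026) obtain $O(n^{-1+\varepsilon})$ for flow matching and diffusion maps with importance weights, provided the tails of the map dominate those of the target. Du and He (2025) treat self-normalized estimators, with an exponent that is at most $1$ and depends on the growth of the weighted integrand. Y. Liu (2024, 2025) studies the boundary growth condition spectrally and allows weak mixed derivatives.

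Faster rates are known for other sampling schemes. Ouyang et al. (2024) reach $O(n^{-3/2+\varepsilon})$ for Gaussian integrals by drawing all points from a heavy-tailed proposal, and Pan et al. (2025) develop a related boundary-damping scheme. On a cube, the optimal rate for $r$ derivatives is $n^{-1/2-r/d}$ (Bakhvalov, 1959). It is attained by the rules of Krieg and Novak (2017), Ullrich (2017) and Chopin and Gerber (2024), the last of whom also treat integrals over $\mathbb R^d$ by a change of variables. These results do not say how accurate the transported points themselves are, or how much of the sample must depart from the transported distribution to gain a higher order.

Our first contribution concerns Liu's estimator as it stands. We show that $d/2$ derivatives suffice for $O(n^{-1+\varepsilon})$ and that fewer do not. The layers need not be triangular or elementwise, and the base need not be log-concave. For Liu's Beta-mixture maps and integrands of polynomial growth, we determine the worst-case error up to constants for every $r>0$. With the Gaussian base and $r\ge d$, the power of $\log n$ does not depend on the dimension. For $r<d$, the estimator is optimal up to a constant among all methods whose points follow the transported distribution.

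Our second contribution is a tail refinement that passes the exponent $1$. It keeps about $n$ ordinary RQMC points and adds at most $M$ points on average, all with nonnegative weights. For $r\ge d/2$ its RMSE is
$$O\big(n^{-1}M^{1/2-r/d}(n/M)^{\varepsilon}\big),\qquad 1\le M\le n,$$
and we prove a lower bound with the same exponents. Under Liu's hypotheses, $M=n$ gives $O(n^{-3/2})$ with no logarithm. If the conditions hold for every $r$, then $M=n^{\delta}$ extra points give every polynomial rate, however small $\delta>0$ is.

Our third contribution removes the assumption that the transport is exact. For every Beta-mixture map, the self-normalized refined estimator with $M=n$ has RMSE $O(n^{-1/2-r/d})$ for $\mu$. The target needs only smoothness and polynomial decay, and the importance weights may have infinite variance.

Several ingredients come from earlier work. The link between fractional mixed smoothness and scrambled net variance on the cube is developed in Dick and Pillichshammer (2010, Chapter 13). The logarithmic gain from the Gaussian quantile function appears, in one dimension, in Giles et al. (2019). Assembling a rule on $\mathbb R^d$ from local rules follows Dick (2011) and Dũng and Nguyen (2024). The general lower bounds use Bakhvalov's random signs.

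Section 2 collects background and Section 3 defines the tail refinement. Section 4 proves the error rates and their sharpness. Section 5 treats importance sampling and implementation.

## 2 Background

Write $\rho(u)=\min(u,1-u)$. For an integer vector, $|k|$ is its $\ell_1$ norm, and for a set, $|Q|$ is its volume. We write $\operatorname{sd}$ for standard deviation. Constants in $\lesssim$ and $\asymp$ may depend on the dimension, the net parameters $b$ and $t$, the map, the exponents in the statement and the constants in its hypotheses. They never depend on sample sizes.

### 2.1 Scrambled nets

A $b$-adic box of shape $\ell\in\mathbb N_0^d$ is a product of intervals $[c_jb^{-\ell_j},(c_j+1)b^{-\ell_j})\subseteq[0,1)$ with integers $c_j$. A $(t,m,d)$-net in base $b$ has $n=b^m$ points, exactly $b^t$ of them in each $b$-adic box of volume $b^{t-m}$. We keep $b$ and $t$ fixed and use the scrambling of Owen (1995).

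Let $E_l$ average a univariate function over the $b$-adic intervals of length $b^{-l}$, and put $E_{-1}=0$. Define the orthogonal projections $\Delta_\ell=\bigotimes_{j=1}^d(E_{\ell_j}-E_{\ell_j-1})$.

**Theorem 2.1** (Owen, 1997, 1998). *For $h\in L^2((0,1)^d)$, the average of $h$ over a scrambled net is unbiased and has variance*
$$\frac1n\sum_{\ell\ne0}\Gamma_\ell\,\|\Delta_\ell h\|_2^2. \tag{1}$$
*Here $0\le\Gamma_\ell\le b^t\big(\frac{b+1}{b-1}\big)^d$, and $\Gamma_\ell=0$ if $|\ell|\le m-t$. If all $\ell_j\ge1$, then*
$$\Gamma_\ell=\frac1n\sum_{i,i'=1}^n\prod_{j=1}^d\frac{b\,\mathbb 1_{ii'j}(\ell_j)-\mathbb 1_{ii'j}(\ell_j-1)}{b-1}, \tag{2}$$
*where $\mathbb 1_{ii'j}(l)$ indicates that the $j$th coordinates of points $i$ and $i'$ share their first $l$ digits.*

### 2.2 Randomized Frolov rules

Let $\Pi(\xi)=\prod_j|\xi_j|$. Fix a matrix $A_0$ with $|\det A_0|=1$ and $\Pi(A_0\ell)\ge c_0>0$ for all $\ell\in\mathbb Z^d\setminus\{0\}$. Such matrices exist in every dimension (Frolov, 1976).

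Let $\Lambda$ be diagonal with independent entries uniform on $[2^{-1/d},1]$, and let $y$ be independent and uniform on $[0,1)^d$. For real $N>0$, put $A=N^{1/d}\Lambda A_0$ and
$$S_N(h)=\frac1{|\det A|}\sum_{\ell\in\mathbb Z^d}h\big(A^{-\top}(\ell+y)\big).$$
This randomization is due to Krieg and Novak (2017). Since $N/2\le|\det A|\le N$, a set $Q$ contains at most $N|Q|$ nodes on average.

**Theorem 2.2** (Ullrich, 2017). *Let $h\in L^2(\mathbb R^d)$ have compact support. Then $S_N(h)$ is unbiased for $\int h$, and for every integer $s\ge1$,*
$$\operatorname{sd}S_N(h)\lesssim N^{-1/2}\|h\|_2,\qquad \operatorname{sd}S_N(h)\lesssim N^{-1/2-s}\|\partial_1^s\cdots\partial_d^sh\|_2. \tag{3}$$
*The second bound applies whenever the weak derivative lies in $L^2$.*

*Proof.* We recall the argument, since our normalization differs. Given $\Lambda$, the Fourier coefficients of $S_N(h)$ as a function of $y$ are $\hat h(A\ell)$. The conditional mean is therefore $\int h$, and the variance is $\sum_{\ell\ne0}\mathbb E|\hat h(A\ell)|^2$.

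The vector $A\ell$ is uniform on a box. At each point $\xi$ of that box, $\Pi(\xi)\ge c_0N/2$ and the density is $\lesssim1/\Pi(\xi)$. For fixed $\xi$, the contributing vectors $A_0\ell$ lie in an axis-parallel box of volume at most $\Pi(\xi)/N$. An axis-parallel box of volume below $c_0$ contains at most one of them, so their number is at most $1+\Pi(\xi)/(c_0N)\lesssim\Pi(\xi)/N$. Hence
$$\operatorname{Var}S_N(h)\lesssim N^{-1}\int_{\Pi(\xi)\ge c_0N/2}|\hat h(\xi)|^2\,d\xi.$$
Plancherel's theorem gives (3). ∎

### 2.3 Transport maps

We consider maps $\tau=\bar\tau\circ G$ with $\bar\tau=\tau^K\circ\cdots\circ\tau^1$, where the quantile function $G=F^{-1}$ acts componentwise. Let $q_\tau$ be the law of $\tau(u)$ for uniform $u$. The transport QMC estimator is
$$\hat\mu_n=\frac1n\sum_{i=1}^nf(\tau(u_i)),$$
where the $u_i$ form a scrambled net. As in Liu's theorem, errors are measured from $\mu_\tau(f)=\int f\,dq_\tau$, which equals $\mu$ when the transport is exact. Section 5.1 treats $q_\tau\ne p$.

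We call the base *standard* if $F$ is the Gaussian or the logistic distribution function. We set $\gamma=1$ in the first case and $\gamma=0$ in the second.

Liu's *Beta-mixture maps* have a standard base. Each layer is an invertible affine map followed by elementwise functions $T=F^{-1}\circ\Psi\circ F$, where each $\Psi$ is a finite convex combination of Beta distribution functions.

### 2.4 Hölder norms

Write $r=\kappa+\alpha$ with $\kappa\in\mathbb N_0$ and $0<\alpha\le1$. For a closed box $D$, or $D=\mathbb R^d$, define
$$|g|_{r,D}=\max_{1\le|\lambda|\le\kappa}\sup_D|\partial^\lambda g|+\max_{|\lambda|=\kappa}\sup_{x\ne y\in D}\frac{|\partial^\lambda g(x)-\partial^\lambda g(y)|}{\|x-y\|^\alpha},$$
omitting the first term if $\kappa=0$. Put $\|g\|_{r,D}=\sup_D|g|+|g|_{r,D}$. The subscript $R$ stands for $D=[-R,R]^d$. For vector functions we take the maximum over components.

We use three standard facts, with constants depending only on $d$ and $r$. First, $\|g\|_{r',D}\lesssim\|g\|_{r,D}$ for $r'\le r$. Second, $\|g_1g_2\|_{r,D}\lesssim\|g_1\|_{r,D}\|g_2\|_{r,D}$. Third, if $\sigma(D)\subseteq D'$, then
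$$|g\circ\sigma|_{r,D}\lesssim|g|_{r,D'}\,\big(1+|\sigma|_{\max(r,1),D}\big)^{r+1}. \tag{4}$$
All three follow from the product and chain rules and the fact that a bounded Lipschitz function is $\alpha$-Hölder.

## 3 Tail refinement for transport QMC

A boundary region of volume $1/n$ receives about one RQMC point, although its image under $G$ is not small. Smoothness of $f$ is of little use there. We therefore guarantee each such region a share of an additional budget $M\in[1,n]$.

Choose a nonnegative $\psi\in C_c^\infty((-1,1))$ whose integer translates sum to one. For $k\in\mathbb Z^d$, let
$$\psi_k(u)=\prod_{j=1}^d\psi(\operatorname{logit}u_j-k_j),\qquad Q_k=\{u:\ |\operatorname{logit}u_j-k_j|\le1\text{ for all }j\}.$$
The $\psi_k$ form a partition of unity on $(0,1)^d$, and we extend them by zero outside the cube. On $Q_k$,
$$\rho(u_j)\asymp e^{-|k_j|},\qquad|Q_k|\asymp e^{-|k|},\qquad|\partial^\lambda\psi_k|\lesssim\prod_je^{\lambda_j|k_j|}. \tag{5}$$

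Let $\pi_k\propto(1+|k|)^{-d-1}$ sum to one. The tail set $\mathcal T=\{k:M\pi_k>n|Q_k|\}$ indexes the boxes whose share of the extra budget exceeds their share of the ordinary points. Its complement is finite. Using independent Frolov rules, define
$$\hat I_{n,M}(h)=S_n\Big(h\sum_{k\notin\mathcal T}\psi_k\Big)+\sum_{k\in\mathcal T}S_{M\pi_k/|Q_k|}(h\psi_k),\qquad\hat\mu_{n,M}=\hat I_{n,M}(f\circ\tau). \tag{6}$$

On average, the first term needs at most $n$ evaluations and the second at most $\sum_kM\pi_k=M$. All weights lie in $[0,2/n]$. By Fubini's theorem, $\hat I_{n,M}(h)$ is unbiased for every integrable $h$. The nodes and weights on the cube do not depend on $f$, $\tau$ or $r$.

In (6), the piece $h\psi_k$ is integrated by $S_{N_k/|Q_k|}$, where
$$N_k=\max(n|Q_k|,\,M\pi_k). \tag{7}$$

## 4 Theoretical analysis

We first state conditions on the base, the layers and the integrand, and pass them to $g=f\circ\bar\tau$. We then prove one variance bound for scrambled nets and one for a single piece of (6). These give the main theorem. The last subsection shows that it is sharp.

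### 4.1 Conditions on the transformations and the integrand

Fix $r>0$, and put
$$\beta=\tfrac12+\tfrac rd,\qquad s=\lceil r/d\rceil.$$

**Condition A** (Base transformation). *$F$ is a continuous, strictly increasing distribution function on $\mathbb R$ with $F(x)+F(-x)=1$. Its inverse $G$ is $s$ times differentiable. For every $B>0$, $|G^{(i)}(u)|\lesssim\rho(u)^{-i-B}$ for $1\le i\le s$.*

**Condition B** (Layers). *There is $B_0>0$ such that each layer $\sigma\in\{\tau^1,\dots,\tau^K\}$ satisfies, for every $B>0$ and uniformly in $R\ge1$,*
$$\|\sigma\|_{\max(r,1),R}\lesssim F(-R)^{-B},\qquad\inf_{\|z\|_\infty\le R}F(-\|\sigma(z)\|_\infty)\gtrsim F(-R)^{B_0}.$$

**Condition C** (Integrand). *For every $B>0$, $\|f\|_{r,R}\lesssim F(-R)^{-B}$ uniformly in $R\ge1$.*

**Remark 1** (Comparison with Liu's hypotheses). Conditions C.1–C.3 of Liu (2024) imply Conditions A–C with $r=d$.

In that case $s=1$, so Condition A is part of C.1. We read the exponent $-1+B$ printed there as $-1-B$, in line with the accompanying text and examples. The printed exponent would force $G$ to be bounded.

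Liu's layers are normalized to the form $T(Lx)$, where the rows of $L$ have unit $\ell_1$ norm. Thus $L$ maps $[-R,R]^d$ into itself, and the two inequalities of C.2 give the two parts of Condition B. Finally, C.3 bounds the derivatives of $f$ up to order $d$ by a multiple of $F(-R)^{-dB}$ on $[-R,R]^d$, which gives Condition C.

**Remark 2** (Neural layers). With the Gaussian base, Condition B holds for any layer that grows at most linearly and whose norms $\|\sigma\|_{\max(r,1),R}$ grow polynomially. For $r=1$, this includes affine coupling layers with ReLU conditioners and bounded log-scales.

**Lemma 1.** *Under Conditions B and C, the function $g=f\circ\bar\tau$ satisfies Condition C.*

*Proof.* By induction it suffices to treat one layer $\sigma$. Let $R'=\max(1,\sup_{\|z\|_\infty\le R}\|\sigma(z)\|_\infty)$, so that $F(-R')\gtrsim F(-R)^{B_0}$. By (4),
$$\|f\circ\sigma\|_{r,R}\lesssim\|f\|_{r,R'}\big(1+|\sigma|_{\max(r,1),R}\big)^{r+1}\lesssim F(-R)^{-(B_0+r+1)B}.$$
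Since $B>0$ is arbitrary, the claim follows. ∎

The Beta-mixture maps satisfy much more than Condition B. Call $\bar\tau$ *regular* if it is a smooth diffeomorphism of $\mathbb R^d$ and every derivative of $\bar\tau$ and $\bar\tau^{-1}$ of positive order is bounded.

**Lemma 2.** *For a standard base and every $i\ge1$,*
$$1+|G|\asymp\Big(1+\log\frac1\rho\Big)^{1-\gamma/2},\qquad\rho\,G'\asymp\Big(1+\log\frac1\rho\Big)^{-\gamma/2},\qquad|G^{(i)}|\lesssim\rho^{-i}. \tag{8}$$
*Moreover, $\bar\tau$ is regular for every Beta-mixture map.*

*Proof.* Let $H=F/F'$. In the logistic case, $H(z)=1+e^z$. In the Gaussian case, $H(z)=\int_0^\infty e^{zy-y^2/2}\,dy$, so $H^{(i)}(z)\asymp(1+|z|)^{-i-1}$ for $z\le0$. In both cases, on $z\le0$,
$$H\asymp(1+|z|)^{-\gamma},\qquad|H^{(i)}|\lesssim H,\qquad|(1/H)^{(i)}|\lesssim1/H. \tag{9}$$

For (8), symmetry allows us to take $u\le1/2$. The first estimate follows from $-\log F(z)\sim z^2/2$ or $-\log F(z)\sim|z|$ as $z\to-\infty$. The second follows from $uG'(u)=H(G(u))$. By the same identity, $(u\frac d{du})^jG$ is a polynomial in $H(G),H'(G),\dots$, and hence is bounded for $j\ge1$. Since $u^iG^{(i)}$ is a linear combination of these functions, the third estimate follows.

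Now let $T=F^{-1}\circ\Psi\circ F$. It is smooth with $T'>0$, so only its tails need attention, and by symmetry only the left tail. Differentiating $\log F(T)=\log\Psi(F)$ gives
$$T'(z)=\Xi(F(z))\,\frac{H(T(z))}{H(z)},\qquad\Xi(u)=\frac{u\Psi'(u)}{\Psi(u)}. \tag{10}$$

On $(0,1/2]$ we have $\Psi(u)=\sum_iu^{\nu_i}P_i(u)$. Here the $\nu_i>0$ are the first shape parameters of the components with positive weight, and each $P_i$ is smooth and positive on $[0,1/2]$. Let $\nu=\min_i\nu_i$.

For $c>0$, all derivatives of $F^c$ are bounded on $z\le0$, by $(F^c)'=cF^c/H$, (9) and the rapid decay of $F$. Cancelling $u^\nu$ in $\Xi$ therefore shows that $\Xi\circ F$ has bounded derivatives of every order on $z\le0$ and tends to $\nu$ at $-\infty$.

Also $\log F(T(z))=\nu\log F(z)+O(1)$, so $T(z)/z$ has a positive limit at $-\infty$. Thus $H(T(z))\asymp H(z)$ and $T'\asymp1$ on a left half-line.

Differentiate (10) $i$ times. Each term is a product of a derivative of $\Xi\circ F$, powers of $T',\dots,T^{(i)}$, and one factor $H^{(j)}(T(z))\,(1/H)^{(j')}(z)$. The last factor is bounded by (9). By induction, all derivatives of $T$ of positive order are bounded. The same holds for $T^{-1}$, because $\inf T'>0$. Invertible affine maps are regular, and regularity is preserved by composition. ∎

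### 4.2 Variance bounds

The next lemma bounds the terms of (1) box by box. On each box, the $r$ available derivatives are used in the directions in which the image under $G$ is shortest.

**Lemma 3** (Scrambled nets). *Let $0<r\le d$ and assume Condition A. Consider either of the following cases.*

*(a) The function $g$ satisfies Condition C. Set $\gamma=0$, whatever the base, and $W_l=b^{Bl}$ for an arbitrary $B>0$.*

*(b) The base is standard, and $|g|_{r,R}\le R^a$ for some $a\ge0$ and all $R\ge1$. Set $W_l=(1+l)^{(2-\gamma)a}$.*

*Then the scrambled net variance of $h=g\circ G$ is at most a constant times*
$$n^{-2}\sum_{l\ge0}W_l\,\Theta_l\,\Omega(m-l),\qquad\Theta_l=\sum_{k\in\mathbb N_0^d,\ |k|=l}\ \prod_{j=1}^d(1+k_j)^{-\gamma r/d}. \tag{11}$$
*Here $\Omega(x)=b^x$ for $x<0$. For $x\ge0$, $\Omega(x)=b^{(1-2r/d)x}$ if $r<d$, and $\Omega(x)=(1+x)^{d-1}b^{-x}$ if $r=d$.*

*Proof.* In both cases the growth bound on $g$ gives $h\in L^2$.

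*Step 1: types of boxes.* Let $I$ be a $b$-adic interval of length $b^{-l}$, and let $\bar\rho=\sup_I\rho$. Let $k$ be the largest integer in $\{0,\dots,l\}$ with $\bar\rho\le b^{-k}$, and put $i=l-k$. Since $\bar\rho\ge|I|/2$, we have $b^{-k-1}\le\bar\rho\le b^{-k}$.

Applied to each side, this assigns a type $(k,i)\in\mathbb N_0^d\times\mathbb N_0^d$ to a $b$-adic box $P=\prod_jI_j$. The boxes of one type are disjoint and have total volume at most $2^db^{-|k|}$. Put
$$\eta_j=b^{-i_j}(1+k_j)^{-\gamma/2}\le1.$$

*Step 2: a moment bound.* Let $U,U'$ be independent and uniform on $P$. Put $Z=G(U)$, $Z'=G(U')$ and $R=\max(1,\|Z\|_\infty,\|Z'\|_\infty)$. We claim that
$$X_P:=|g|_{r,R}\prod_{j=1}^d\Big(1+\frac{|Z_j-Z_j'|}{\eta_j}\Big)\quad\text{satisfies}\quad\mathbb EX_P^2\lesssim W_{|k|}. \tag{12}$$

Let $Y_j=\log\big(\bar\rho_j/\min(\rho(U_j),\rho(U_j'))\big)$. These variables are independent. Concavity of $\rho$ gives $\mathbb P(\rho(U_j)<x\bar\rho_j)\le x$, so $\mathbb P(Y_j>y)\le2e^{-y}$. Concavity also gives $\rho\ge\bar\rho_je^{-Y_j}$ between $U_j$ and $U_j'$. Moreover,
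$$\Big|\int_{U_j}^{U_j'}\frac{du}{\rho(u)}\Big|\lesssim b^{-i_j}(1+Y_j). \tag{13}$$
Indeed, if $|I_j|\le\bar\rho_j/2$, then $\rho\ge\bar\rho_j/2$ on $I_j$ and the integral is at most $2b^{1-i_j}$. Otherwise $b^{-i_j}\ge1/(2b)$ and the integral is at most $2Y_j$.

In case (a), fix $0<B'<\min(B,1)/4$. Between $U_j$ and $U_j'$ we have $\rho G'\lesssim(b^{k_j}e^{Y_j})^{B'}$. Since $F(-|G(u)|)=\rho(u)$, we also have $F(-R)^{-1}\lesssim\prod_jb^{k_j}e^{Y_j}$. Together with (13), this gives
$$X_P\lesssim b^{2B'|k|}\prod_je^{2B'Y_j}(1+Y_j).$$

In case (b), (8) gives $\rho G'\lesssim(1+k_j)^{-\gamma/2}$ on $I_j$ and $R\lesssim(1+|k|+\sum_jY_j)^{1-\gamma/2}$. Hence
$$X_P\lesssim(1+|k|)^{(1-\gamma/2)a}\prod_j(1+Y_j)^{1+a}.$$
In either case, the tail bound on $Y_j$ proves (12).

*Step 3: one box.* Fix $\ell\ne0$ and let $v_0=\{j:\ell_j>0\}$. Partition the cube into the boxes $P$ of shape $((\ell_j-1)_+)_j$. The operator $\Delta_\ell$ acts as an orthogonal projection on each $L^2(P)$. For nonempty $v\subseteq v_0$, it is unchanged if we first apply $\mathrm{Id}-E_{\ell_j-1}$ in each coordinate $j\in v$.

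Applying just those operators to $h$ and evaluating at $U$ gives $\mathbb E[\delta_v\mid U]$, where
$$\delta_v=\sum_{v'\subseteq v}(-1)^{|v'|}g(Z'_{v'},Z_{-v'})$$
is the mixed difference of $g$ in the coordinates $v$. By Jensen's inequality, $\|\Delta_\ell h\|_{L^2(P)}^2\le|P|\,\mathbb E\delta_v^2$.

Order the coordinates so that $\eta_{(1)}\le\dots\le\eta_{(d)}$. Those outside $v_0$ have $\eta_j=1$, and we place them last. Let $v$ consist of the first $\min(\kappa+1,|v_0|)$ coordinates. Write the first $\min(\kappa,|v|)$ differences in $\delta_v$ as integrals of derivatives. Apply the Hölder bound to the remaining difference, if there is one. This gives
$$|\delta_v|\le X_P\,\omega,\qquad\omega=\eta_{(1)}\cdots\eta_{(\kappa)}\,\eta_{(\kappa+1)}^\alpha.$$
Therefore $\|\Delta_\ell h\|_{L^2(P)}^2\lesssim|P|\,W_{|k|}\,\omega^2$.

*Step 4: summation.* Suppose first that $r<d$. The number $\omega$ is the minimum of $\prod_j\eta_j^{e_j}$ over $e\in[0,1]^d$ with $\sum_je_j=r$. Start from $e_j=r/d$ and move $c=\min(r/d,1-r/d)>0$ from the exponent of $\eta_{(d)}$ to that of $\eta_{(1)}$. We get
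$$\omega\le\Big(\prod_j\eta_j\Big)^{r/d}\big(\eta_{(1)}/\eta_{(d)}\big)^c.$$

Fix $k$ and $x=|i|$. Then $i$ is determined by the integers $i_j-i_1$, $j\ge2$. Also
$$\eta_{(1)}/\eta_{(d)}\le\prod_{j\ge2}b^{-|i_j-i_1+c_j|/d},$$
where the real numbers $c_j$ depend only on $k$. Summing these geometric factors gives, uniformly in $k$ and $x$,
$$\sum_{|i|=x}\omega^2\lesssim b^{-2rx/d}\prod_j(1+k_j)^{-\gamma r/d}. \tag{14}$$
If $r=d$, then $\omega=\prod_j\eta_j$, and (14) holds with an extra factor $(1+x)^{d-1}$.

Each box $P$ arises from at most $2^d$ indices $\ell$, and $\Gamma_\ell\ne0$ forces $|k|+|i|>m-t-d$. By Theorem 2.1, the variance is at most a constant times
$$\frac1n\sum_kb^{-|k|}W_{|k|}\sum_{x\ge(m-t-d-|k|)_+}\ \sum_{|i|=x}\omega^2.$$
Insert (14), sum over $x$, and use $b^{-|k|}=b^{m-|k|}/n$. This yields (11). ∎

**Lemma 4** (One piece of the refined rule). *Assume Condition A. Let $\chi$ be smooth and supported in $Q_k$, with $|\partial^\lambda\chi|\lesssim\prod_je^{\lambda_j|k_j|}$ for $\lambda\in\{0,\dots,s\}^d$. For every $B>0$, uniformly in $k$, $g$ and $N>0$,*
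$$\operatorname{sd}S_{N/|Q_k|}\big(\chi\cdot(g\circ G)\big)\lesssim e^{B|k|}\,|Q_k|\,\|g\|_{r,G(Q_k)}\,N^{-\beta}.$$
*For a standard base, this also holds with $B=0$.*

*Proof.* Normalize $\|g\|_{r,G(Q_k)}=1$. Whitney's theorem extends a function of finite $r$-norm from a closed box to $\mathbb R^d$, increasing the norm by a factor that depends only on $d$ and $r$ (Stein, 1970, Chapter VI, Theorem 4). We may thus assume $\|g\|_{r,\mathbb R^d}\lesssim1$.

If $N\le1$, the first bound in (3) gives a multiple of $|Q_k|N^{-1/2}\le|Q_k|N^{-\beta}$.

If $N>1$, let $\delta=N^{-1/d}$. Convolve $g$ at scale $\delta$ with a smooth, compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\kappa$. By Taylor's formula, the result $g_\delta$ satisfies
$$\|g-g_\delta\|_\infty\lesssim\delta^r,\qquad\|\partial^\lambda g_\delta\|_\infty\lesssim\delta^{\min(0,r-|\lambda|)}\le\delta^{r-sd}\quad(|\lambda|\le sd).$$

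By the first bound in (3), the function $\chi\cdot((g-g_\delta)\circ G)$ contributes at most a multiple of $|Q_k|N^{-1/2}\delta^r=|Q_k|N^{-\beta}$.

Let $h_1=\chi\cdot(g_\delta\circ G)$. Since $G$ acts componentwise, $\partial_1^s\cdots\partial_d^sh_1$ involves at most $s$ derivatives of $G$. Condition A and (5) give
$$|\partial_1^s\cdots\partial_d^sh_1|\lesssim e^{B|k|}|Q_k|^{-s}\delta^{r-sd}.$$
For a standard base, (8) permits $B=0$ here. By the second bound in (3), $h_1$ contributes at most a multiple of
$$(|Q_k|/N)^{1/2+s}\,e^{B|k|}\,|Q_k|^{1/2-s}\,\delta^{r-sd}=e^{B|k|}|Q_k|N^{-\beta}.\qquad∎$$

### 4.3 Error rates of the transport estimators

We can now prove the main theorem.

**Theorem 4.1.** *Let $r>0$ and $\beta=1/2+r/d$, and assume Conditions A, B and C.*

*(i) The scrambled net estimator $\hat\mu_n$ has RMSE $O(n^{-\beta})$ if $r<d/2$. If $r\ge d/2$, it has RMSE $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

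*(ii) The refined estimator $\hat\mu_{n,M}$ is unbiased. For every $\theta\in[0,1)$ with $\theta\le\beta$, uniformly in $1\le M\le n$,*
$$\operatorname{RMSE}(\hat\mu_{n,M})\lesssim M^{-\beta}(M/n)^{\theta}. \tag{15}$$

*In particular, $\hat\mu_{n,n}$ has RMSE $O(n^{-1/2-r/d})$. Under the hypotheses of Liu's theorem, its RMSE is $O(n^{-3/2})$.*

*Proof.* By Lemma 1, $g=f\circ\bar\tau$ satisfies Condition C. In particular, $h=g\circ G$ lies in $L^2$.

For (i), we may lower $r$ to $\min(r,d/2)$. Apply Lemma 3(a). Since $\Theta_l\le(1+l)^{d-1}$, we have $W_l\Theta_l\lesssim b^{Bl}$ with $B>0$ as small as we like. For $B<1$, the variance is therefore at most a constant times
$$n^{-2}\Big(\sum_{l\le m}b^{Bl+(1-2r/d)(m-l)}+\sum_{l>m}b^{Bl+m-l}\Big).$$
If $r<d/2$, take $B<1-2r/d$ to obtain $O(n^{-1-2r/d})$. If $r=d/2$, the expression is $O(n^{-2+B})$.

For (ii), (5) shows that $G(Q_k)\subseteq[-R,R]^d$ for some $R\ge1$ with $F(-R)\gtrsim e^{-|k|}$. Hence $\|g\|_{r,G(Q_k)}\lesssim e^{B|k|}$ for every $B>0$. Minkowski's inequality and Lemma 4 with $\chi=\psi_k$ give
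$$\operatorname{RMSE}(\hat\mu_{n,M})\lesssim\sum_{k\in\mathbb Z^d}e^{(2B-1)|k|}N_k^{-\beta}.$$
By (7), $N_k^{-\beta}\le(n|Q_k|)^{-\theta}(M\pi_k)^{\theta-\beta}$. Therefore
$$\operatorname{RMSE}(\hat\mu_{n,M})\lesssim n^{-\theta}M^{\theta-\beta}\sum_{k\in\mathbb Z^d}e^{(2B-1+\theta)|k|}(1+|k|)^{(d+1)(\beta-\theta)}.$$
The series converges when $2B<1-\theta$, which proves (15). The last assertion follows from Remark 1. ∎

For $r\ge d/2$, the choice $\theta=1-\varepsilon$ gives the bound stated in the introduction.

### 4.4 Exact orders and lower bounds

In this subsection the base is standard and $\bar\tau$ is regular. By Lemma 2, this covers every Beta-mixture map, whatever its trained parameters.

An *$(n,M)$-method* first evaluates $f$ on a random finite set that does not depend on $f$ and has on average at most $n\,q_\tau(D)$ points in each Borel set $D$. It may then make further evaluations anywhere, possibly adaptively, with expected number at most $M$ for each $f$. Its output is any measurable function of its observations and its internal randomness. Thus $\hat\mu_n$ is an $(n,0)$-method and $\hat\mu_{n,M}$ is an $(n,M)$-method.

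**Lemma 5** (Random signs). *Let $\phi_1,\dots,\phi_J$ be bounded functions with disjoint supports, each of $q_\tau$-measure at most $1/(2n)$. For every $(n,M)$-method, some $f=\sum_j\pm\phi_j$ has mean square error at least*
$$(J/2-M)\min_j\mu_\tau(\phi_j)^2.$$
*If $M=0$, some such $f$ has mean square error at least $\frac12\sum_j\mu_\tau(\phi_j)^2$.*

*Proof.* Draw the signs independently and uniformly. Let $p_j$ be the probability that the method visits the support of $\phi_j$. Given its randomness and observations, the unvisited signs remain independent and uniform. The mean square error, averaged over the signs, is thus at least $\sum_j(1-p_j)\mu_\tau(\phi_j)^2$. The first stage visits each support with probability at most $1/2$. The second stage adds at most $M$ to $\sum_jp_j$. ∎

For $a\ge0$, let
$$\mathcal F_{r,a}=\{f:\ |f|_{r,R}\le R^a\text{ for all }R\ge1\}.$$
For $r\ge1$, every polynomial of degree at most $a+1$ lies in a multiple of this class.

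**Theorem 4.2.** *As $n\to\infty$, $\sup_{f\in\mathcal F_{r,a}}\mathbb E(\hat\mu_n-\mu_\tau(f))^2$ is bounded above and below by positive multiples of the following expressions.*

| Smoothness | Gaussian base | Logit base |
|---|---|---|
| $0<r<d/2$ | $n^{-1-2r/d}$ | $n^{-1-2r/d}$ |
| $r=d/2$ | $n^{-2}(\log n)^{a+d/2}$ | $n^{-2}(\log n)^{2a+d}$ |
| $d/2<r<d$ | $n^{-2}(\log n)^{a+d-1-r}$ | $n^{-2}(\log n)^{2a+d-1}$ |
| $r\ge d$ | $n^{-2}(\log n)^{a-1}(\log\log n)^{d-1}$ | $n^{-2}(\log n)^{2a+d-1}$ |

*Apart from the Gaussian entry for $r\ge d$, the lower bounds hold for every $(n,0)$-method.*

*Proof.* A regular map and its inverse grow at most linearly. By (4), composition with either one maps $\mathcal F_{r,a}$ into a fixed multiple of itself. We may therefore take $\bar\tau$ to be the identity.

*Upper bounds.* For $r>d$, the class lies in a multiple of $\mathcal F_{d,a}$, so assume $r\le d$. In each term of $\Theta_l$, some $k_j$ is at least $l/d$. Summing over the other coordinates gives
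$$\Theta_l\lesssim\begin{cases}(1+l)^{d-1-\gamma r},&\gamma r<d,\\(1+l)^{-1}\log^{d-1}(2+l),&\gamma r=d.\end{cases}$$
Put $e_*=(2-\gamma)a+d-1-\gamma r$. In Lemma 3(b) we then have $W_l\Theta_l\lesssim(1+l)^{e_*}$, with an extra factor $\log^{d-1}(2+l)$ when $\gamma r=d$.

If $r<d/2$, the sum in (11) is $O(n^{1-2r/d})$. If $r=d/2$, then $\Omega(m-l)=1$ for $l\le m$ and $e_*>-1$, so the sum is $O(m^{e_*+1})$. If $r>d/2$, then $\Omega$ decays geometrically in both directions. The sum is then $O(m^{e_*})$, with an extra factor $\log^{d-1}m$ when $\gamma r=d$. These are the entries of the table.

*Lower bounds for all $(n,0)$-methods.* Let $V(z)=\|z\|_2^2/2$ for the Gaussian base and $V(z)=\|z\|_1$ for the logit base. The density of $q_\tau$ lies between $ce^{-V}$ and $e^{-V}$ for some $c>0$.

Fix a nonzero, nonnegative $\phi\in C_c^\infty((0,1)^d)$. The *bump* on a cube with corner $z_0$ and side $\delta\le1$ is $\delta^r\phi((z-z_0)/\delta)$. Its $r$-norm is bounded independently of $\delta$.

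Put $\delta_l=(e^l/(2n))^{1/d}$. For a small constant $c_1>0$, let $L$ be the largest integer with $\delta_L\le c_1L^{-\gamma/2}$. Then $L\asymp\log n$ and $\delta_L\asymp L^{-\gamma/2}$.

For $1\le l\le L$, consider the shell $\{l\le V<l+1\}$. Its middle third $\{l+\frac13\le V\le l+\frac23\}$ has volume $\asymp l^{(1-\gamma/2)d-1}$, and $V$ has Lipschitz constant $\lesssim l^{\gamma/2}$ near it. If $c_1$ is small enough, all grid cubes of side $\delta_l$ that meet the middle third lie in the shell. There are $\gtrsim l^{(1-\gamma/2)d-1}\delta_l^{-d}$ of them. Each has measure $\asymp1/n$ and at most $1/(2n)$.

On each such cube, place its bump multiplied by $l^{(1-\gamma/2)a}$. A cube in shell $l$ meets $[-R,R]^d$ only if $l^{1-\gamma/2}\lesssim R$. As the supports are disjoint, all signed sums lie in a fixed multiple of $\mathcal F_{r,a}$. After rescaling by a constant, Lemma 5 bounds the worst-case mean square error below by a multiple of
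$$n^{-2}\sum_{l=1}^Ll^{(2-\gamma)a+(1-\gamma/2)d-1}\,\delta_l^{2r-d}.$$
Keep the term $l=1$ if $r<d/2$, all terms if $r=d/2$, and the term $l=L$ if $r>d/2$. This gives every entry except the Gaussian one for $r\ge d$.

*The Gaussian lower bound for $r\ge d$.* Let
$$g(z)=(1+z_1^2)^{a/2}e^{\mathrm i(z_1+\dots+z_d)}.$$
Its real and imaginary parts lie in a multiple of $\mathcal F_{r,a}$. The sum of their variances is (1) with $h=g\circ G$, so it suffices to bound that expression below.

Write $h=\prod_jh_j(u_j)$, where $h_j=g_j\circ G$ and $g_j(z)=(1+z^2)^{a_j/2}e^{\mathrm iz}$, with $a_1=a$ and $a_j=0$ for $j\ge2$. Consider the interval $I=[b^{1-l},2b^{1-l})$ for large $l$. By (8), $|G|\asymp l^{1/2}$ and $G'\asymp b^ll^{-1/2}$ on $I$. In particular, $G(I)$ has length $O(l^{-1/2})$.

Since $g_j'(z)=\mathrm i\,g_j(z)(1+o(1))$ as $z\to-\infty$, the derivative $h_j'$ has modulus $\asymp b^ll^{(a_j-1)/2}$ on $I$, and its argument varies by $o(1)$ there. The averages of $h_j$ over two adjacent $b$-adic subintervals of $I$ of length $b^{-l}$ therefore differ by $\gtrsim l^{(a_j-1)/2}$. It follows that, for some $l_0\ge1$,
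$$\|\Delta_\ell h\|_2^2=\prod_j\|(E_{\ell_j}-E_{\ell_j-1})h_j\|_2^2\gtrsim b^{-|\ell|}\,\ell_1^{\,a}\prod_j\ell_j^{-1}\qquad\text{if all }\ell_j\ge l_0. \tag{16}$$

Next, let $\mathbf 1=(1,\dots,1)$. Whenever all $\ell_j\ge1$ and $|\ell|=m+d$,
$$\sum_{x=0}^{b^t-1}\Gamma_{\ell+x\mathbf 1}\ge1. \tag{17}$$
To see this, use (2). The pairs $i=i'$ contribute $b^t$ in total. For $i\ne i'$, each product is at least $-1$. It can be negative only if the two points share a box of shape $\ell+(x-1)\mathbf 1$ but not one of shape $\ell+x\mathbf 1$. For a given pair this happens for at most one $x$, and it requires a common box of shape $\ell-\mathbf 1$. That box has volume $b^{-m}$ and contains at most $b^t$ points. The negative contributions thus total at most $b^t-1$ in absolute value, which proves (17).

The indices $\ell+x\mathbf 1$ with $|\ell|=m+d$ are distinct, and all gain coefficients are nonnegative. Restrict to $l_0\le\ell_2,\dots,\ell_d\le m/(2d)$, so that $\ell_1\asymp m$. By (16) and (17), expression (1) is at least a multiple of
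$$n^{-2}m^{a-1}\Big(\sum_{l_0\le l\le m/(2d)}\frac1l\Big)^{d-1}\asymp n^{-2}m^{a-1}(\log m)^{d-1}.\qquad∎$$

**Remark 3** (Moments). For the Gaussian base and any Beta-mixture map, the RMSE for $f(x)=x_j$ is
$$O\big(n^{-1}(\log n)^{-1/2}(\log\log n)^{(d-1)/2}\big)=o(1/n).$$
For $f(x)=x_j^2$ it is $O(n^{-1}(\log\log n)^{(d-1)/2})$. With the logit base, the worst-case power of $\log n$ grows with $d$.

**Theorem 4.3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. If $1\le M\le n$, every $(n,M)$-method has RMSE at least*
$$c\,M^{-\beta}(M/n)^{1+\varepsilon}$$
*for some $f$ with $\|f\|_{r,\mathbb R^d}\le1$.*

*Proof.* By (4), we may again take $\bar\tau$ to be the identity. Choose $R\ge0$ with $V(R,0,\dots,0)=\log(n/M)$, and let $D=[R,R+1]\times[0,1]^{d-1}$. On $D$,
$$\log(n/M)\le V\le(1+\varepsilon)\log(n/M)+O(1).$$
Split $D$ into $J=\lceil(4M)^{1/d}\rceil^d$ equal cubes, so that $4M\le J\lesssim M$. Each has measure at most $M/(nJ)\le1/(4n)$. Their bumps $\phi_j$ satisfy
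$$\mu_\tau(\phi_j)\gtrsim J^{-1-r/d}(M/n)^{1+\varepsilon},$$
and all signed sums have uniformly bounded $r$-norm. Since $J/2-M\ge J/4$, Lemma 5 gives a mean square error $\gtrsim J^{-1-2r/d}(M/n)^{2+2\varepsilon}$. ∎

For $r\ge d/2$, this matches (15) up to an arbitrarily small power of $n/M$. For $M=n$ it matches up to a constant for every $r$.

The case $M=n$ also shows that the threshold $d/2$ in Theorem 4.1(i) cannot be lowered, even for individual integrands. Let $r<d/2$ and $\varepsilon<1-\beta$. If $\hat\mu_n$ had RMSE $O(n^{-1+\varepsilon})$ for each $f$ of finite $r$-norm, the uniform boundedness principle would make this bound uniform on the unit ball. That contradicts Theorem 4.3.

## 5 Practical considerations

### 5.1 Importance sampling

A trained map rarely satisfies $q_\tau=p$. Given an unnormalized density $\tilde p\propto p$, one corrects for this with the weight
$$w(u)=\tilde p(\tau(u))\,|\det J_\tau(u)|.$$

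Weighting alone cannot compensate for light tails. For example, take $d=1$, $\tau=\Phi^{-1}$ and $p=\mathcal N(0,\sigma^2)$. With probability at least $1/2$, no transported point exceeds $R=\sqrt{2\log n}$. For a smooth step $f$ rising from $0$ to $1$ on $[R,R+1]$, the self-normalized estimate is then zero, while $\mu\ge n^{-1/\sigma^2-o(1)}$. The worst-case exponent can therefore be arbitrarily small. Tail refinement removes this effect.

**Theorem 5.1.** *Let the base be standard and $\bar\tau$ regular. Suppose that, for some $\zeta>2d+2(d+1)\beta$,*
$$\|\tilde p\|_{r,\,x+[-1,1]^d}+\|f\tilde p\|_{r,\,x+[-1,1]^d}\lesssim(1+\|x\|)^{-\zeta},\qquad x\in\mathbb R^d. \tag{18}$$
*Then, for all large $n$, the estimator*
$$\hat\mu_n^{\mathrm{SN}}=\frac{\hat I_{n,n}(w\cdot(f\circ\tau))}{\hat I_{n,n}(w)}$$
*is well defined and has RMSE $O(n^{-1/2-r/d})$ as an estimator of $\mu=\mathbb E_{x\sim p}[f(x)]$.*

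*Proof.* Let $h=w\cdot(f\circ\tau-\mu)$. Then $\int h=0$ and $\hat\mu_n^{\mathrm{SN}}-\mu=\hat I_{n,n}(h)/\hat I_{n,n}(w)$.

For the numerator, write $h\psi_k=|Q_k|^{-1}\chi\cdot(g\circ G)$, where
$$g=\big(((f-\mu)\tilde p)\circ\bar\tau\big)\,|\det J_{\bar\tau}|,\qquad\chi(u)=|Q_k|\,\psi_k(u)\prod_jG'(u_j).$$
By (5) and (8), $\chi$ satisfies the hypothesis of Lemma 4. The same estimates show that $G(Q_k)$ has bounded diameter and that $1+\|z\|\gtrsim(1+|k|)^{1/2}$ on it.

The map $\bar\tau$ is bi-Lipschitz. Its Jacobian determinant has constant sign and is bounded together with each of its derivatives. Hence (4) and (18) give $\|g\|_{r,G(Q_k)}\lesssim(1+|k|)^{-\zeta/2}$. Lemma 4 with $B=0$, together with $N_k\ge n\pi_k$, yields
$$\big(\mathbb E\,\hat I_{n,n}(h)^2\big)^{1/2}\lesssim n^{-\beta}\sum_{k\in\mathbb Z^d}(1+|k|)^{-\zeta/2+(d+1)\beta}\lesssim n^{-\beta}.$$

For the denominator we prove a deterministic lower bound, a device also used by Du and He (2025). The function $w$ is continuous, nonnegative and not identically zero. So there are an index $k$, a ball $\mathcal B$ and $c>0$ with $w\psi_k\ge c$ on $\mathcal B$.

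This piece is integrated by a rule $S_N$ with $N\ge n$. Its lattice cells have diameter $O(n^{-1/d})$ for every realization, and the weight of a node equals the volume of its cell. For large $n$, the cells of the nodes in $\mathcal B$ cover the concentric ball of half the radius. All other contributions are nonnegative, so $\hat I_{n,n}(w)\ge c\,2^{-d}|\mathcal B|$. Combining the two bounds proves the theorem. ∎

Condition (18) does not involve the map. It allows, for example, a Student target with sufficiently many degrees of freedom together with a Gaussian base.

### 5.2 Implementation

The tail sum in (6) has finitely many nonzero terms almost surely. For a finite procedure, discard the indices $k\in\mathcal T$ with $M\pi_k<1$, which leaves at most $M$ tail boxes. A discarded piece contributes the deterministic error $|\int h\psi_k|$. This obeys the same bound as in Lemma 4, because $N_k^{-\beta}>1$. The RMSE bounds of Theorems 4.1(ii) and 5.1 therefore remain valid, although unbiasedness is lost.

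For $r\le d$, the first term of (6) can use the original scrambled net in place of $S_n$. The one-dimensional Poincaré inequality, applied in each coordinate, gives $\|\Delta_\ell h\|_2\lesssim b^{-|\ell|}\|\partial_1\cdots\partial_dh\|_2$ for $h$ compactly supported in the open cube. By Theorem 2.1, the net then satisfies (3) with $s=1$, up to a factor $(\log n)^{(d-1)/2}$. So (15) holds with this extra factor, and existing transport QMC samples can be reused.

All our results are for fixed $d$, and the constants can grow quickly with the dimension, particularly for Frolov rules. We have not studied numerically the sample sizes at which the rates become visible.
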